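# Sharp Bias Reduction for $k$-Sample Functionals from One-Parameter Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a bounded functional defined on all distributions on a sample space. Suppose that its plug-in estimate is consistent, at no particular rate. We determine how far its bias can be reduced, given only how far it can be reduced in the one-parameter mixtures $(1-t)G+tH$ with $G$ and $H$ known.

Suppose that $m$ observations allow a bias $O(m^{-b})$ in these mixtures, uniformly in $G$ and $H$. On an infinite sample space, the least bias that can be guaranteed uniformly over all distributions then has exact order $1$ for $b\le 2$, $n^{1-b/2}$ for $2<b<4$, $n^{-1}\log n$ for $b=4$, and $n^{-b/4}$ for $b>4$. Uniformly efficient estimation is guaranteed if and only if $b>3$. A single integral gives the answer for more general rates.

The lower bounds apply to every estimate. The upper bounds are attained by a split-sample jackknife, which needs no derivatives and only a fixed number of evaluations of $T$. When $b>4$ is not a multiple of 4, the analytic estimates of Withers and Nadarajah attain the optimal bias as well.

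The constants do not depend on the sample space. Under the corresponding hypotheses for $k$ samples, the jackknife bounds hold with constants that do not depend on $k$.

## 1. Introduction and Summary

Let $T(F)$ be a real functional of an unknown distribution $F$, and let $\widehat F_n$ be the empirical distribution of a random sample of size $n$. Only polynomials in $F$ have unbiased estimates (Halmos, 1946). Withers and Nadarajah (2009) call an estimate *$p$th order* if its bias is $O(n^{-p})$. They build such estimates from the von Mises derivatives of any sufficiently smooth $T$, with the aim of using only $O(n)$ calculations. This raises three questions. Which functionals are smooth enough? What is the best order that any estimate can reach? Does a cheap estimate reach it?

For the binomial model, Jiao and Han (2020) treat these as questions of polynomial approximation. For a function of smoothness $s$ of a parameter of effective dimension $d$, the typical error is $n^{-1/2}+(d/n)^{s/2}$: see Ibragimov, Nemirovskii and Khas'minskii (1986), Zhou, Li and Zhang (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026). Such bounds give nothing once $d\ge n$.

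The closest earlier results are two sufficient conditions that are free of dimension. Chassagneux, Szpruch and Tse (2022) expand $E\,T(\widehat F_n)$ with remainder $O(n^{-p})$ when $T$ has about $2p$ functional derivatives, and apply extrapolation. Jourdain and Tse (2021) prove a central limit theorem when the influence function is Hölder in total variation with exponent above $1/2$. Both papers allow some unbounded derivatives, which we do not.

Stein (1956) proposed judging a nonparametric problem by its hardest one-dimensional submodel. Donoho and Liu (1991) justified this for linear functionals on convex classes. Ritov and Bickel (1990) showed that it fails for nonlinear functionals of a density. We show that for functionals defined on *all* distributions, bias in one-dimensional submodels controls bias in the full model, and we find the exact worst-case relation between the two.

Let $\mathcal P$ be the set of distributions on a measurable space $\mathcal X$ whose points are measurable. For $G,H\in\mathcal P$ and $0\le t\le1$, set
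$$f_{GH}(t)=T((1-t)G+tH),$$
$$e_m(T)=\sup_{G,H}\ \inf_\theta\ \sup_{t}\ \big|E_{(1-t)G+tH}\,\theta(X_1,\dots,X_m)-f_{GH}(t)\big|.$$
The estimate $\theta$ may depend on $G$ and $H$, and its variance is unrestricted. Its mean is a polynomial in $t$ of degree at most $m$. If $G\ne H$, then $t$ has an unbiased estimate from one observation, so every such polynomial arises. So $e_m(T)$ is the largest error of best approximation of the functions $f_{GH}$ by polynomials of degree $m$.

We need one qualitative condition.

**(C)** $T(\widehat F_n)$ is measurable, and $T(\widehat F_n)\to T(F)$ in probability for each $F\in\mathcal P$.

A *rate* is a function $\varepsilon:[1,\infty)\to(0,1]$ with $\varepsilon(1)=1$, such that $m^2\varepsilon(m)$ is nonincreasing and $m^b\varepsilon(m)$ is nondecreasing for some $b\ge2$. The main example is $\varepsilon(m)=m^{-b}$. Let $\mathcal T(\varepsilon)$ be the class of functionals that satisfy (C), $|T|\le1$, and $e_m(T)\le\varepsilon(m)$ for all integers $m\ge1$. Set
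$$\rho(n)=\int_{n^{1/4}}^\infty m\,\varepsilon(m)\min(1,m^2/n)\,dm,\qquad \eta(n)=\int_1^\infty m\,\varepsilon(m)\min(1,m^2/n)\,dm. \tag{1.1}$$

Split the sample into $j$ equal blocks, and let $\overline T_j$ be the average of the $j$ plug-in estimates. For $n$ a multiple of $p!$, the *split-sample estimate* is
$$J_{np}=\sum_{j=1}^p(-1)^{j-1}\binom pj\overline T_j. \tag{1.2}$$
This is a generalised jackknife in the sense of Quenouille (1956) and Schucany, Gray and Owen (1971).

**Theorem 1.1.** *Suppose that $\int_1^\infty m\varepsilon(m)\,dm<\infty$, $T\in\mathcal T(\varepsilon)$ and $p>b/4$. Then $T$ has a uniformly bounded efficient influence function $T_F(x)$, and for every $F\in\mathcal P$,*
$$|E\,J_{np}-T(F)|\le C\rho(n), \tag{1.3}$$
$$\Big\|J_{np}-T(F)-n^{-1}\sum_{i=1}^nT_F(X_i)\Big\|_{L^2}\le C\eta(n). \tag{1.4}$$
*The constant $C$ depends only on $\varepsilon$ and $p$.*

**Theorem 1.2.** *Let $\mathcal X$ be infinite and let $\varepsilon$ be any rate. There are $c>0$ and a single $T\in\mathcal T(\varepsilon)$ such that, for every $n$ and every estimate $\theta$ from $n$ observations,*
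$$\sup_F|E_F\theta-T(F)|\ge c\min(1,\rho(n)),$$
$$\sup_FP_F\{|\theta-T(F)|\ge c\min(1,\rho(n))\}\ge\tfrac12.$$
*Both suprema may be restricted to finitely supported $F$ at which $T_F=0$.*

So the best bias that can be guaranteed over $\mathcal T(\varepsilon)$ has exact order $\min(1,\rho(n))$. For $\varepsilon(m)=m^{-b}$ this order is
$$1\ \ (b=2),\qquad n^{1-b/2}\ \ (2<b<4),\qquad n^{-1}\log n\ \ (b=4),\qquad n^{-b/4}\ \ (b>4).$$
The classes with $b<2$ contain the class with $b=2$, so their order is also 1.

Call $\theta$ *uniformly efficient* if $\sqrt n\,\{\theta-T(F)-n^{-1}\sum T_F(X_i)\}\to0$ in probability, uniformly in $F$.

**Corollary 1.3.** *Let $\mathcal X$ be infinite. Every $T\in\mathcal T(\varepsilon)$ has estimates with the property in the first column if and only if $\varepsilon$ satisfies the condition in the second.*

| Property, uniformly in $F$ | Condition on $\varepsilon$ | For $\varepsilon(m)=m^{-b}$ |
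|---|---|---|
| consistent | $\int_1^\infty m\varepsilon(m)\,dm<\infty$ | $b>2$ |
| $\sqrt n$-consistent | $\varepsilon(m)=O(m^{-3})$ | $b\ge3$ |
| efficient | $\varepsilon(m)=o(m^{-3})$ | $b>3$ |
| bias $O(n^{-q})$, where $q>1$ | $\varepsilon(m)=O(m^{-4q})$ | $b\ge4q$ |

These statements concern the worst functional in a class. For estimates of all orders there is a characterisation of individual functionals.

**Corollary 1.4.** *For bounded $T$ the following are equivalent.*

*(a) For every $p$ there is a sequence of estimates, each a bounded function of the sample, whose bias is $O(n^{-p})$ uniformly in $F$.*

*(b) Condition (C) holds, and $e_m(T)=O(m^{-p})$ for every $p$.*

*(c) Condition (C) holds, and for every $j$ the derivatives $f_{GH}^{(j)}(t)$ exist and are bounded uniformly in $G,H,t$.*

Our last result shows that the analytic method has optimal order.

**Theorem 1.5.** *Let $T\in\mathcal T(m^{-b})$, where $4p-4<b<4p$ and $p\ge2$. Then the one-sample $V$, $S$ and $T$ estimates of nominal order $p$ of Withers and Nadarajah (2009) are well defined for large $n$. Their bias is $O(n^{-b/4})$, uniformly in $F$.*

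Section 2 passes from mixtures to derivatives. Section 3 proves Theorem 1.1 and extends it to $k$ samples. Section 4 proves Theorem 1.5. Section 5 proves Theorem 1.2 and the corollaries. Section 6 counts computations. Section 7 gives examples and shows that neither (C) nor the use of all of $\mathcal P$ can be dropped.

The proofs use Bernstein's dyadic argument, Steklov means and Lindeberg's replacement method. The main additional device is to smooth $T$ only in the few directions in which it is being differentiated. In the lower bound, placing signed bumps on a large separated family is a standard idea, as in Ibragimov et al. (1986). The new point is a cutoff that confines the bumps at the least possible cost along mixtures. The failure at $b=2$ is related to the logarithmic growth of Whitney constants on the simplex found by Brudnyi and Kalton (2000).

Throughout, $s=b/2$ and $\omega(\lambda)=\varepsilon(\sqrt\lambda)$. So $\lambda\omega(\lambda)$ is nonincreasing and $\lambda^s\omega(\lambda)$ is nondecreasing. Sums over $\lambda$ run over $1,2,4,8,\dots$. Constants $C$ and $c$ never depend on $\mathcal X$, $F$ or $n$. The mass of a measure $\mu$ is $|\mu|$.

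## 2. From Mixtures to Derivatives

Comparison with geometric series gives, for $r>s$ and $0<h\le1$,
$$\sum_\lambda\omega(\lambda)\min(1,\lambda h)^r\le C\omega(1/h). \tag{2.1}$$
A change of variable in (1.1) gives
$$\rho(n)\asymp\sum_{\lambda\ge\sqrt n}\lambda\omega(\lambda)\min(1,\lambda/n),\qquad\eta(n)\asymp\sum_\lambda\lambda\omega(\lambda)\min(1,\lambda/n). \tag{2.2}$$
In particular, $\rho(n)\ge c\,\omega(\sqrt n)$ and $\rho(n)\ge c\,n\omega(n)$.

Say that a function $g$ on an interval or orthant has *scale $\lambda$ and size $a$* if $\|\partial^\alpha g\|_\infty\le C_\alpha a\lambda^{|\alpha|}$ for every $\alpha$. Extend $T$ to nonzero finite measures by $T(\mu)=T(\mu/|\mu|)$.

**Lemma 2.1.** *Let $T\in\mathcal T(\varepsilon)$. Each of the following functions is a sum $\sum_\lambda f_\lambda$, where $f_\lambda$ has scale $\lambda$ and size $\omega(\lambda)$:*

*(i) $f_{GH}$ on $[0,1]$;*

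*(ii) $f(u)=T(\mu+u_1H_1+\cdots+u_dH_d)$ on $[0,\infty)^d$, where $|\mu|\ge1/2$ and $H_i\in\mathcal P$.*

*The constants do not depend on the measures, though in (ii) they depend on $d$.*

**Proof.** (i) Let $P_\lambda$ be a best approximation to $f_{GH}$ of degree $\lfloor\sqrt\lambda\rfloor$. Put $f_1=P_1$ and $f_\lambda=P_\lambda-P_{\lambda/2}$ for $\lambda\ge2$. Then $\|f_\lambda\|_\infty\le C\omega(\lambda)$. Now apply Markov's inequality, which states that $\|P'\|_\infty\le2m^2\|P\|_\infty$ on $[0,1]$ for $P$ of degree $m$.

(ii) For a nonzero finite measure $\nu$,
$$T(\mu+u\nu)=f_{GH}\Big(\frac{u|\nu|}{|\mu|+u|\nu|}\Big),\qquad G=\mu/|\mu|,\quad H=\nu/|\nu|.$$
The inner function has $j$th derivative $O(|\nu|^j)$ on $u\ge0$. So (i) shows that $T(\mu+\nu)-T(\mu)\to0$ uniformly as $|\nu|\to0$, and hence $T$ is continuous in total variation.

Fix an integer $r>s$. By (i) and (2.1), the $r$th forward difference with step $\nu$ satisfies
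$$|\Delta_\nu^rT(\mu)|\le C\omega(1/h)\qquad\text{for }|\nu|\le h\le1. \tag{2.3}$$
Let $\kappa$ be a smooth probability density with compact support in $(0,1/d)^d$, and put
$$K_hg(u)=\sum_{j=1}^r(-1)^{j-1}\binom rj\int g(u+jhv)\,\kappa(v)\,dv. \tag{2.4}$$
Up to sign, $1-K_h$ is an average of $r$th differences in positive directions. So $\|f-K_hf\|_\infty\le C\omega(1/h)$ by (2.3). Differentiating the kernel gives $\|\partial^\alpha K_hg\|_\infty\le C_\alpha h^{-|\alpha|}\|g\|_\infty$.

Take $f_1=K_1^2f$ and, for $\lambda\ge2$,
$$f_\lambda=(K_{1/\lambda}+K_{2/\lambda})(K_{1/\lambda}-K_{2/\lambda})f.$$
These have the required scale and size, and their sum telescopes to $f$. $\Box$

Sections 3 and 4 use the bound on $e_m(T)$ only through Lemma 2.1(i). The lemma also shows that (C) is automatic when $\mathcal X$ is countable, since $\widehat F_n\to F$ in total variation.

## 3. The Split-Sample Estimate

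### 3.1 One Sample

Assume the hypotheses of Theorem 1.1, so that $\sum\lambda\omega(\lambda)<\infty$ and $2p>s$. By Lemma 2.1(i), the derivative
$$T_F(x)=f_{F\delta_x}'(0)$$
exists and is uniformly bounded. Also
$$|f_{GH}(t)-f_{GH}(0)-tf'_{GH}(0)|\le Ct\,\eta(1/t). \tag{3.1}$$
Bounded values of $n$ can be absorbed in the constants. Until the last step, $F$ has finite support.

**Operators.** Let $\mathcal C$ be the cone of measures on the support of $F$, and set $T(0)=0$. Write $\tau_\nu g(\mu)=g(\mu+\nu)$. Let $\mathcal M$ be the commutative algebra of operators $\int\tau_\nu\,Q(d\nu)$, where $Q$ is a finite signed measure with compact support in $\mathcal C$. Let $\|Q\|$ be the total variation of $Q$.

For any operator $Q'$ that can be applied to $T$, put
$$|Q'|_T=\sup_{|\mu|\ge1/2}|Q'T(\mu)|.$$
For $Q\in\mathcal M$ we have $|QQ'|_T\le\|Q\|\,|Q'|_T$. If $Q$ is carried by measures of mass at least $1/2$, then also
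$$|QQ'T(0)|\le\|Q\|\,|Q'|_T. \tag{3.2}$$

Write $E_x$ for averaging over $x\sim F$, and $\partial_\nu$ for differentiation in the direction $\nu$. Set $D_x=\partial_{\delta_x}-\partial_F$. By Lemma 2.1(ii), $T$ is continuously differentiable on $\mathcal C\setminus\{0\}$. So
$$E_xD_xT=0,\qquad T_F(x)=D_xT(F). \tag{3.3}$$

Let $n/p\le m\le n$ and $h=n^{-1/2}$. Let $K_x\in\mathcal M$ be the operator (2.4) in the two directions $F$ and $\delta_x$, with $r=2p$. Then $D_x^jK_x\in\mathcal M$ and $\|D_x^jK_x\|\le Ch^{-j}$. Put
$$A=E_x\tau_{\delta_x/m},\qquad B=\tau_{F/m},\qquad R_{xj}=\tau_{\delta_x/m}-B\sum_{i<j}\frac{D_x^i}{i!\,m^i}.$$
Then $E\,T(\widehat F_m)=A^mT(0)$ and $T(F)=B^mT(0)$. On smooth functions, Taylor's formula gives
$$R_{xj}=m^{-j}\int_0^1\frac{(1-t)^{j-1}}{(j-1)!}\,\tau_{\{(1-t)F+t\delta_x\}/m}\,D_x^j\,dt.$$

Consider functions of the coefficients of $F,\delta_{x_1},\dots,\delta_{x_d}$, and let $x$ be one of the $x_i$. Each operator below preserves the scale $\lambda$ and multiplies the size by at most a constant times the factor shown. Translations have factor 1.

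| Operator | Factor |
|---|---|
| $D_x^j$ | $\lambda^j$ |
| $D_x^jK_x$ | $\min(\lambda,1/h)^j$ |
| $1-K_x$ | $\min(1,\lambda h)^{2p}$ |
| $R_{x1}$ | $\min(1,\lambda/m)$ |
| $R_{x2}$ | $(\lambda/m)\min(1,\lambda/m)$ |
| $R_{xj}K_x$ | $\{\min(\lambda,1/h)/m\}^j$ |

Let $Q$ be a product of a bounded number of these operators, and let $\sigma(\lambda)$ be the product of their factors. Applying Lemma 2.1(ii) in the directions that occur in $Q$ gives
$$|Q|_T\le C\sum_\lambda\omega(\lambda)\sigma(\lambda). \tag{3.4}$$
The same bound holds after averaging over the points $x_i$. Only a bounded number of directions occur in each product, so $C$ does not depend on the support of $F$.

**The bias.** Define
$$M_j=E_xD_x^jK_x,\qquad Z=\sum_{j=2}^{2p}\frac{M_j}{j!\,m^j},\qquad\widetilde A=B(1+Z).$$
The operators $M_j$ do not depend on $m$. Since $\|Z\|\le C/n$, we have $\|\widetilde A^i\|\le C$ for $i\le n$.

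By (3.3), $(A-B)T=E_xR_{x2}T$. Splitting $R_{x2}$ as $R_{x2}(1-K_x)+R_{x2}K_x$ gives
$$(A-\widetilde A)T=E_x\{R_{x2}(1-K_x)+R_{x,2p+1}K_x\}T.$$
Apply (3.4) to each term. In the first, the scales $\lambda\ge\sqrt n$ contribute $O(\rho(n)/n)$ by (2.2), and the others contribute $O(\omega(\sqrt n)/n)$ by (2.1). The second term is $O(\omega(\sqrt n)\,n^{-p-1/2})$ by (2.1). So $|A-\widetilde A|_T\le C\rho(n)/n$.

Both $A$ and $\widetilde A$ are carried by measures of mass at least $1/m$. Telescoping and (3.2) therefore give
$$|(A^i-\widetilde A^i)T(0)|\le C\rho(n)\qquad\text{for }m/2+1\le i\le m. \tag{3.5}$$
In particular, $E\,T(\widehat F_m)=(1+Z)^mT(F)+O(\rho(n))$.

Give the monomial $M=M_{j_1}\cdots M_{j_l}$ the *weight* $w=j_1+\cdots+j_l$. If $2g\ge w$, its factor is at most $\min(\lambda,1/h)^{2g}$. So by (3.4) and (2.1),
$$n^{-g}|M|_T\le C\omega(\sqrt n)\qquad\text{whenever }g\ge p\text{ and }2g\ge w. \tag{3.6}$$

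Now write
$$(1+Z)^m=\sum_{l<p}\binom ml Z^l+Z^pW,\qquad\|W\|\le Cn^p. \tag{3.7}$$
A monomial of $n^pZ^p$ has weight $w\ge2p$ and coefficient $O(n^{p-w})$. So $|Z^pW|_T\le C\omega(\sqrt n)$ by (3.6).

For $1\le l<p$, a monomial of $\binom mlZ^l$ has weight $w\ge2l$. Its coefficient is a fixed linear combination of the powers $m^{-g}$ with $w-l\le g\le w-1$. Thus $g\ge1$ and $2g\ge w$, and (3.6) covers all terms with $g\ge p$. We conclude that
$$E\,T(\widehat F_m)=T(F)+\sum_{g=1}^{p-1}a_gm^{-g}+O(\rho(n))\qquad\text{for }n/p\le m\le n.$$
The coefficients $a_g$ depend on $F$ and $n$, but not on $m$.

The sum $\sum_{j=1}^p(-1)^{j-1}\binom pj j^g$ equals 1 for $g=0$ and 0 for $1\le g<p$. Taking $m=n/j$ proves (1.3).

**The linear term.** We first treat $T(\widehat F_m)$ for $m\ge4$, and now take $h=m^{-1/2}$. By (3.4),
$$|R_{x2}|_T+|A-B|_T+|R_{x1}R_{y1}|_T\le C\eta(m)/m. \tag{3.8}$$
Telescoping gives
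$$|E\,T(\widehat F_m)-T(F)|\le C\eta(m). \tag{3.9}$$

Write the Hoeffding decomposition as
$$T(\widehat F_m)=E\,T(\widehat F_m)+m^{-1}\sum_i g(X_i)+U.$$
Let $E_i$ denote integration over $X_i$. By orthogonality of the components, as in Efron and Stein (1981),
$$EU^2\le\sum_{i<j}E\{(1-E_i)(1-E_j)T(\widehat F_m)\}^2.$$
The expression in braces is an average of four terms of the form $\pm R_{x1}R_{y1}T(\mu)$, summed, with $|\mu|\ge1/2$. So $\|U\|_{L^2}\le C\eta(m)$ by (3.8).

Next, by (3.8) and (3.3),
$$g(x)=m(\tau_{\delta_x/m}-A)A^{m-1}T(0)=T_F(x)+D_xB(A^{m-1}-B^{m-1})T(0)+O(\eta(m)).$$
Split $D_x=D_xK_x+D_x(1-K_x)$. The first part has norm $O(\sqrt m)$, so by telescoping it contributes $O(\sqrt m\,\eta(m))$. The second contributes at most
$$2|D_x(1-K_x)|_T\le C\sum_\lambda\lambda\omega(\lambda)\min(1,\lambda/\sqrt m)\le C\sqrt m\,\eta(m).$$
Since $g-T_F$ has mean zero, its sample average has $L^2$ norm $O(\eta(m))$.

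This proves (1.4) for $T(\widehat F_m)$, with $m$ in place of $n$. The weights in (1.2) add to 1, and $\eta(n/j)\le j\eta(n)$. So (1.4) holds for $J_{np}$.

**General distributions.** Let $\mathcal U_j$ consist of the uniform limits on $\mathcal P\times\mathcal X^j$ of functions
$$(F,x)\mapsto\int q(x,y)\,dF^m(y),$$
where $m$ is arbitrary and $q$ is bounded and measurable. These classes are closed under sums, products, and integration of a variable against $F$.

If $\Phi\in\mathcal U_0$, then $E\,\Phi(\widehat F_N)\to\Phi(F)$ as $N\to\infty$. So a bound on $\Phi$ at all finitely supported $F$ holds at every $F$.

Put $P_m(F)=E_FT(\widehat F_m)$. By (3.9), $|P_m(\widehat F_N)-T(\widehat F_N)|\le C\eta(m)$. Take expectations and let $N\to\infty$, using (C). This gives $\sup_F|P_m(F)-T(F)|\le C\eta(m)$, which tends to 0. Hence $T\in\mathcal U_0$.

By (3.1), $T_F(x)$ is a uniform limit of difference quotients, so it lies in $\mathcal U_1$. The bias in (1.3), the square of the norm in (1.4), and $\int T_F\,dF$ therefore all lie in $\mathcal U_0$. So (1.3), (1.4) and $\int T_F\,dF=0$ hold for every $F$.

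For finitely supported $F$ and $H$ we have $f'_{FH}(0)=\int T_F\,dH$. The same argument, applied to pairs $(F,H)$, extends (3.1) to
$$\Big|T((1-t)F+tH)-T(F)-t\int T_F\,dH\Big|\le Ct\,\eta(1/t)\qquad\text{for all }F,H\in\mathcal P. \tag{3.10}$$
Taking $dH=(1\pm g)\,dF$, with $|g|\le1$ and $\int g\,dF=0$, shows that $T_F$ is the efficient influence function. This completes the proof of Theorem 1.1. $\Box$

### 3.2 More than One Sample

Now let $T(F_1,\dots,F_k)$ be estimated from independent samples of sizes $n_j=c_jn$, where the $c_j$ are positive integers. Group the data into $n$ independent vectors, each containing $c_j$ observations from sample $j$.

For any distribution $\Gamma$ of such a vector, let $\Gamma_j$ be the average of its $c_j$ marginals of type $j$. Put $T^*(\Gamma)=T(\Gamma_1,\dots,\Gamma_k)$. The plug-in estimate of $T^*$ is $T(\widehat F_1,\dots,\widehat F_k)$, and (1.2) splits every sample into equal blocks.

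Suppose that $|T|\le1$ and that $T^*$ satisfies (C). The latter holds, for example, if $T$ is weakly continuous and the sample spaces are separable metric spaces. Suppose also that, for every $m$, each function
$$t\mapsto T\big((1-t)G_1+tH_1,\dots,(1-t)G_k+tH_k\big)$$
is within $\varepsilon(m)$ of a polynomial of degree $m$. The map $\Gamma\mapsto(\Gamma_1,\dots,\Gamma_k)$ is affine, so $T^*\in\mathcal T(\varepsilon)$.

Under the conditions on $\varepsilon$ and $p$ in Theorem 1.1, we obtain (1.3) and (1.4) *with constants independent of $k$ and of the $c_j$*. By (3.10), derivatives are linear in the direction. So the linear term is
$$\sum_{j=1}^kn_j^{-1}\sum_{i=1}^{n_j}T_F^{(j)}(X_{ji}),$$
where $T_F^{(j)}$ is the partial influence function in the $j$th argument.

For arbitrary sample sizes, discarding observations gives bias $O(\rho(\min_j n_j))$. This is sharp when the smallest sample comes from an infinite space, by Theorem 1.2 applied to that sample.

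## 4. The $V$, $S$ and $T$ Estimates

We prove Theorem 1.5. Here $\omega(\lambda)=\lambda^{-s}$ with $2<s$ and $2p-2<s<2p$. So $\rho(n)\asymp h^s$, where $h=n^{-1/2}$. We use the notation of Section 3.1 with $m=n$.

By Lemma 2.1(ii), $T$ has continuous derivatives up to order $2p-2$ on $\mathcal C\setminus\{0\}$. At measures of mass at least $1/2$, those in the directions of point masses are uniformly bounded.

Let $T_G(x_1,\dots,x_q)$ be the derivative at $G$ in the directions $\delta_{x_i}-G$. The $V$ estimate is
$$V=\sum_{q=0}^{2p-2}\frac{(n-q)!}{q!\,n!}\sum_{i_1,\dots,i_q\text{ distinct}}T_{\widehat F_n}(X_{i_1},\dots,X_{i_q}).$$
It is a bounded measurable function of the sample, because $T\in\mathcal U_0$ and derivatives are limits of differences. So its bias lies in $\mathcal U_0$, and we may again take $F$ finitely supported.

We use two facts from Section 2.1 of Withers and Nadarajah (2009). First, $V$ is exactly unbiased for polynomials of degree at most $2p-2$. Second, its $q$th term is a combination of averages $\widehat T[\pi]$ of $q$th derivatives over sample points. Here $\pi$ runs over the partitions of $q$ without parts equal to 1, and the coefficients are rational in $n$ and $O(n^{-q/2})$.

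In these averages, differentiation in the direction $\delta_{X_i}-\widehat F_n$ equals $n^{-1}\sum_j(D_{X_i}-D_{X_j})$. Collecting equal indices and taking expectations gives
$$EV=\sum_{\mathbf q}c_{\mathbf q}(n)\,N_{q_1}\cdots N_{q_l}A^{n-l}T(0),\qquad N_q=E_xD_x^q\tau_{\delta_x/n}. \tag{4.1}$$
The sum is over tuples of positive integers with total $|\mathbf q|\le2p-2$. The empty tuple has coefficient 1. The $c_{\mathbf q}(n)$ are rational in $n$, are $O(h^{|\mathbf q|})$, and do not depend on $T$ or $F$. Homogeneity of $T$ is not used in (4.1).

Define
$$\widetilde N_q=B\sum_{j\ge0:\ 2\le q+j\le2p}\frac{M_{q+j}}{j!\,n^j}.$$
Then $\|\widetilde N_q\|\le Ch^{-q}$, and both $N_q$ and $\widetilde N_q$ have factor $\lambda^q$. The difference $N_q-\widetilde N_q$ equals
$$E_xD_x^q\{\tau_{\delta_x/n}(1-K_x)+R_{x,2p-q+1}K_x\},$$
with the extra term $BE_xD_xK_x$ when $q=1$. By (3.3), the extra term may be replaced by $-BE_xD_x(1-K_x)$. So the difference has factor $\lambda^q\min(1,\lambda h)^{2p-q}$.

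By (3.2) and (3.4), replacing one $N_q$ by $\widetilde N_q$ in a term of (4.1) costs at most
$$C\sum_\lambda\lambda^{-s}(\lambda h)^{|\mathbf q|}\min(1,\lambda h)^{2p-q}\le Ch^s.$$
The last step uses $q\le|\mathbf q|<s<2p$. After all these replacements, (3.5) lets us replace $A$ by $\widetilde A$ at a further cost $O(h^s)$. Therefore
$$EV=\Phi(M_2,\dots,M_{2p})T(F)+O(h^s),$$
where
$$\Phi(z)=\sum_{\mathbf q}c_{\mathbf q}(n)\prod_{i=1}^l\Big(\sum_{j\ge0}\frac{z_{q_i+j}}{j!\,n^j}\Big)\Big(1+\sum_{j\ge2}\frac{z_j}{j!\,n^j}\Big)^{n-l},$$
and $z_j=0$ unless $2\le j\le2p$. The constant term of $\Phi$ is 1.

To identify the terms of low weight, apply (4.1) to $\mu\mapsto\exp(u\int y\,d\mu(y))$. Take for $F$ a finitely supported law on the line with mean zero and moments $z_j$. Comparing coefficients of $u^w$ for $w\le2p$ shows that the weight $w$ part of $\Phi(z)$ is the mean of $V$ for the functional $(\int y\,dF)^w/w!$.

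For $1\le w\le2p-2$ this mean is zero, by exact unbiasedness. The possible vectors $(z_2,\dots,z_{2p})$ fill a set with nonempty interior. So these parts of $\Phi$ vanish identically.

Expand $(1+Z)^{n-l}$ as in (3.7). Apart from the bounded operators $n^{-p}W$, what remains is a bounded number of monomials of weights $w\ge2p-1$, with coefficients $O(n^{-w/2})$. The coefficients for $w=2p-1$ do not involve $W$. They are rational in $n$, and hence are $O(n^{-p})$. So (3.6) applies to every remaining term, and $EV=T(F)+O(h^s)$.

The $S$ and $T$ estimates of order $p$ are obtained from $V$ by rewriting its coefficients and dropping terms $O(n^{-p})\widehat T[\pi]$. The $\widehat T[\pi]$ are bounded and $n^{-p}\le h^s$, so the same bias bound holds for them. $\Box$

## 5. The Lower Bound

Fix an integer $r>b$, and write $\gamma=t(1-t)$.

**Lemma 5.1.** *Let $f$ be continuous on $[0,1]$ and $r$ times continuously differentiable on $(0,1)$. Suppose that $|f|\le2$ and $|f^{(r)}(t)|\le C\gamma^{-r}\omega(1/\gamma)$. Then for every $m\ge1$, $f$ is within $C'\varepsilon(m)$ of a polynomial of degree $m$.*

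**Proof.** We may assume $m>r$. We use the following consequence of Theorems 2.1.1 and 7.2.1 of Ditzian and Totik (1987). If $g^{(r-1)}$ is absolutely continuous on $[0,1]$, then $g$ is within $C_rm^{-r}\|\gamma^{r/2}g^{(r)}\|_\infty$ of a polynomial of degree $m$.

Let $g=f$ on $[m^{-2},1-m^{-2}]$, and continue $g$ at each end by its Taylor polynomial of degree $r-1$. Since $\lambda^{r/2}\omega(\lambda)$ is nondecreasing, $\|\gamma^{r/2}g^{(r)}\|_\infty\le Cm^r\omega(m^2)$. By Taylor's formula, and since $\lambda\omega(\lambda)$ is nonincreasing,
$$\|f-g\|_\infty\le C\int_0^{m^{-2}}\omega(1/u)\,\frac{du}u\le C\omega(m^2).\qquad\Box$$

**The cutoff.** Fix $n$ and put $N=16n$. Each term in (2.2) is at most 1. So there is a finite nonempty set $\Lambda$ of powers of two, all at least $\sqrt N$, for which
$$a=\sum_{\lambda\in\Lambda}\lambda\omega(\lambda)\min(1,\lambda/N)\quad\text{satisfies}\quad c\min(1,\rho(N))\le a\le2.$$
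Note that $\sum_{\lambda\in\Lambda}\omega(\lambda)\le a$. Define
$$\psi_1(y)=\frac{y^2}{1+y},\qquad\psi_2(y)=\frac{y^2}{(1+y)^2},$$
$$\psi(y)=\frac1a\sum_{\lambda\in\Lambda}\omega(\lambda)\{\min(1,\lambda/N)\,\psi_1(\lambda y)+\psi_2(\lambda y)\}.$$
Then
$$\psi(y)\ge y/4\qquad\text{for }y\ge1/N. \tag{5.1}$$
To see this, use $\psi_1(\lambda y)\ge\lambda y/2$ when $\lambda y\ge1$, and $\psi_2(\lambda y)\ge\lambda^2y/(4N)$ otherwise.

Since $\psi(y)=O(y^2)$ at zero, we can choose a prime $d>N$ with $d\,\psi(1/d)<1/40$. Identify a set $\mathcal B_n$ of $d^2$ points of $\mathcal X$ with $\mathbb F_d\times\mathbb F_d$, and put
$$\Psi(F)=\sum_{x\in\mathcal B_n}\psi(F\{x\}).$$

**The functional.** For each polynomial $v$ over $\mathbb F_d$ of degree at most $2n$, let $S_v\subset\mathcal B_n$ be its graph, and let $U_v$ be uniform on $S_v$. There are $d^{2n+1}$ graphs, and any two share at most $2n$ points.

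The laws $U_v^n$ of a sample of size $n$ lie in a vector space of dimension $d^{2n}$. So there is a nontrivial relation
$$\sum_vc_vU_v^n=0. \tag{5.2}$$
Let $\sigma_v=1$ if $c_v\ge0$, and $\sigma_v=-1$ otherwise.

Fix smooth functions $\chi$ and $\varphi$ with values in $[0,1]$. Let $\chi=1$ on $[0,1/40]$ and $\chi=0$ on $[1/30,\infty)$. Let $\varphi=0$ on $[0,0.7]$ and $\varphi=1$ on $[0.9,1]$. Put
$$T_n(F)=a\,\chi(\Psi(F))\sum_v\sigma_v\varphi(F(S_v)).$$

Suppose that two graphs both have $F$-mass at least $2/3$. Their intersection then has mass at least $1/3$. Its atoms of mass below $1/N$ contribute at most $2n/N=1/8$. So $\Psi(F)>1/20$ by (5.1).

It follows that near any $F$, either $T_n=0$, or $\Psi\le1/20$ and $T_n=\pm a\chi(\Psi)\varphi(F(S_v))$ for a single $v$. Since $\Psi(U_v)<1/40$, the functional $T_n$ is constant and equal to $\sigma_va$ near $U_v$.

Total mass in (5.2) gives $\sum c_v=0$. So the positive and negative parts of $(c_v)$, once normalised, are two priors that give the same law to the sample. Under one $T_n=a$, and under the other $T_n=-a$. Hence every estimate from $n$ observations has absolute bias at least $a$ at some $U_v$. It also has error at least $a$, with probability at least $1/2$, at some $U_v$.

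**Derivatives along a mixture.** Let $F_t=(1-t)G+tH$ with $0<t<1$. We claim that
$$\gamma^r\Big|\frac{d^r}{dt^r}T_n(F_t)\Big|\le C\omega(1/\gamma). \tag{5.3}$$
We may assume that $\Psi(F_t)\le1/20$. Put $y_x=F_t\{x\}$ and $z_x=\gamma|H\{x\}-G\{x\}|$. Then $z_x\le y_x$ and $\sum z_x\le2\gamma$. For $1\le j\le r$,
$$\gamma^j\Big|\frac{d^j}{dt^j}\Psi(F_t)\Big|\le u_j:=\sum_{x\in\mathcal B_n}z_x^j\,|\psi^{(j)}(y_x)|.$$
Since $y^j|\psi_i^{(j)}(y)|\le C\psi_i(y)$ for $i=1,2$, we have $u_j\le C\Psi(F_t)\le C$.

Put $\vartheta=\{\omega(1/\gamma)/a\}^{1/r}$. Since $\omega(1/\gamma)\ge\gamma^r$ and $a\le2$, we have $\gamma\le2\vartheta$. Suppose that $\vartheta\le1$. We show that $u_j\le C\vartheta^j$ by splitting the terms of $\psi$ into three groups.

- *Terms with $\lambda\le1/\gamma$.* The derivatives of $\psi_1$ and $\psi_2$ are bounded, and the weights $\omega(\lambda)/a$ add to at most 1. By Hölder's inequality and (2.1), these terms contribute at most
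$$C\sum\frac{\omega(\lambda)}a(\lambda\gamma)^j\le C\Big\{\sum\frac{\omega(\lambda)}a(\lambda\gamma)^r\Big\}^{j/r}\le C\vartheta^j.$$

- *Terms with $\lambda>1/\gamma$, other than those of $\psi_1$ when $j=1$.* Here $w^{j-1}|\psi_i^{(j)}(w)|\le C\min(w,1/w)$, and $\lambda\omega(\lambda)\le\omega(1/\gamma)/\gamma$. Using $z_x^j\le z_xy_x^{j-1}$, the contribution is at most
$$\frac{C\omega(1/\gamma)}{a\gamma}\sum_{x:\,y_x>0}z_x\sum_\lambda\min\Big(\lambda y_x,\frac1{\lambda y_x}\Big)\le C\vartheta^r\le C\vartheta^j.$$

- *The remaining terms of $\psi_1$ when $j=1$.* Since $0\le\psi_1'\le1$, the definition of $a$ bounds their contribution by $\sum z_x\le2\gamma\le4\vartheta$.

So $u_j\le C\min(1,\vartheta)^j$ in all cases. The function $F_t(S_v)$ is linear in $t$, with slope at most 1 in absolute value. The chain and product rules now bound the left side of (5.3) by $Ca\min(1,\vartheta)^r\le C\omega(1/\gamma)$, as claimed.

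**Proof of Theorem 1.2.** Carry out the construction for $n=1,2,4,\dots$ on disjoint sets $\mathcal B_n$, and put $T=\sum T_n$. The term $T_n$ vanishes unless $F(\mathcal B_n)>0.7$. So near each $F$ at most one term is nonzero. Hence $|T|\le2$ and (5.3) holds for $T$.

The functional $T$ is an $\ell_1$-continuous function of the masses of countably many points, so it satisfies (C). By Lemma 5.1, a constant multiple of $T$ lies in $\mathcal T(\varepsilon)$.

For a general sample size $n'$, use the power of two $n$ with $n'\le n<2n'$, and note that $\rho(16n)\asymp\rho(n')$. Finally, $T$ is constant near each $U_v$, so its influence function vanishes there. $\Box$

**Proof of Corollary 1.3.** Apply Theorems 1.1 and 1.2, discarding fewer than $p!$ observations where necessary. If $\int m\varepsilon(m)\,dm$ converges, then $\eta(n)\to0$. Otherwise $\rho(n)=\infty$. This gives the first row.

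The next two rows follow from
$$\sqrt n\,\eta(n)\asymp\sum_\lambda\lambda^{3/2}\omega(\lambda)\min(n/\lambda,\lambda/n)^{1/2},\qquad\sqrt n\,\rho(n)\ge c\,n^{3/2}\omega(n).$$
For the third row we also use the fact that $T_F=0$ at the distributions in Theorem 1.2. The last row follows from $\rho(n)\ge c\,\varepsilon(n^{1/4})$ and direct integration in (1.1). $\Box$

**Proof of Corollary 1.4.** If (a) holds, then $T\in\mathcal U_0$, which implies (C). Restricting the estimates to mixtures gives (b). Theorem 1.1, applied to constant multiples of $T$, shows that (b) implies (a). Lemma 2.1(i) shows that (b) implies (c). Jackson's theorem gives the converse. $\Box$

## 6. Number of Computations Required

The estimate $J_{np}$ evaluates $T$ exactly $p(p+1)/2$ times. For $k$ samples of total size $N$, these evaluations involve $pN$ observations in all. So the cost is $O(N)$ whenever the plug-in estimate takes linear time. The number of evaluations does not depend on $k$, and no derivative has to be worked out.

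The analytic estimate of order $p$ contains a $(p-1)$-fold sum over the sample. This takes $O(N)$ calculations when the derivatives factorise, as they do for functions of finitely many moments.

Theorem 1.2 allows unlimited computation. So over $\mathcal T(\varepsilon)$, no further computation can improve on the worst-case order of bias of $J_{np}$ with $p>b/4$.

## 7. Examples

**Example 7.1.** Suppose that $T$ satisfies (C), and that the functions $f_{GH}$ are uniformly bounded in the Hölder space $C^s[0,1]$, where $s>1$ is not an integer. This is equivalent to the property in Lemma 2.1(i) with $\omega(\lambda)=\lambda^{-s}$.

So for $p>s/2$, $J_{np}$ has bias $O(n^{-\min(s-1,\,s/2)})$, and it is uniformly efficient if $s>3/2$. A multiple of the functional in Theorem 1.2 belongs to this class, so on an infinite space both statements are sharp. In particular, the exponent $3/2$ that appears in Jourdain and Tse (2021) is critical for uniform efficiency of any estimate.

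The class includes $T(F)=g(\int\xi\,dF)$, where $\xi$ takes values in the unit ball of a separable Banach space and $g$ is $C^s$ on that ball. Condition (C) follows from the law of large numbers. No condition on type or effective dimension is needed, although in $\ell_1$ the sample mean has no uniform rate of convergence. For bounded data, ratios of means and standardised moments have this form once $g$ is cut off smoothly near its singularities. $\Box$

**Example 7.2.** Let $X$ lie in the unit ball of a separable Hilbert space, and put $\Sigma(F)=E_F(X\otimes X)$. Take $T(F)=\operatorname{tr}\Sigma(F)^\alpha$ with $1<\alpha<2$. The law of large numbers in trace norm gives (C).

Along a mixture, $\pm\gamma\Sigma'\le\Sigma$, $\|\Sigma'\|\le1$ and $\|\Sigma'\|_1\le2$. So the operator
$$Y=\lambda(1+\lambda\Sigma)^{-1/2}\,\Sigma'\,(1+\lambda\Sigma)^{-1/2}$$
has norm at most $\min(\lambda,1/\gamma)$ and trace norm at most $2\lambda$. Since $\psi_1(y)=y-1+(1+y)^{-1}$, it follows for $r\ge2$ that
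$$\Big|\frac{d^r}{dt^r}\operatorname{tr}\psi_1(\lambda\Sigma)\Big|\le2\,r!\,\lambda\min(\lambda,1/\gamma)^{r-1}.$$
Now $y^\alpha=c_\alpha\int_0^\infty\psi_1(\lambda y)\lambda^{-\alpha-1}d\lambda$. So $|f_{GH}^{(r)}|\le C\gamma^{\alpha-r}$, and Lemma 5.1 gives $b=2\alpha$.

Theorem 1.1 with $p=1$ shows that the plug-in estimate has bias $O(n^{1-\alpha})$ in every dimension, and is uniformly efficient for $\alpha>3/2$. When $X$ takes values in an orthonormal basis, $T(F)=\sum F\{x\}^\alpha$. For that functional, Jiao, Venkat, Han and Weissman (2015) found $\alpha=3/2$ to be the threshold for the parametric rate. It is the case $b=3$ of our criterion. $\Box$

**Example 7.3.** Condition (C) cannot be dropped. Let $T(F)$ be the mass of the nonatomic part of a distribution on $[0,1]$. This is linear along mixtures, so $e_m(T)=0$. It vanishes at all finitely supported $F$. The mean of a bounded estimate lies in $\mathcal U_0$, so every bounded estimate has maximum bias at least $1/2$.

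Nor can $\mathcal P$ be replaced by a general convex model. In the notation of Section 5, consider the distributions with $F\{x\}\le1/(16n)$ for all $x\in\mathcal B_n$ and $n=1,2,4,\dots$. On this model take
$$T(F)=\sum_n\sum_v\sigma_v\varphi(F(S_v)).$$
Near each $F$ in the model at most one term is nonzero. So derivatives of every order are uniformly bounded along mixtures within the model. Yet the model contains every $U_v$, and by (5.2) no estimate is uniformly consistent. $\Box$
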